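# WHEN DOES UNIVERSAL CONSISTENCY IMPLY A DISTRIBUTION FREE EXPONENTIAL BOUND?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\theta$ be a parameter with values in a separable metric space, defined for all distributions on a Polish space $\mathcal Z$ and uniformly continuous in total variation. Assume that $\theta$ has a universally consistent estimate which is continuous in the data. If $\mathcal Z$ is $\sigma$-compact, then there is an estimate $\theta_n$, based on the cell counts of a partition, such that

$$\mathbb P(d(\theta_n,\theta)>\varepsilon)\le \exp(-rn),\qquad n\ge n_0,$$

where $r=r(\varepsilon)>0$ and only $n_0$ depends on the distribution. Apart from boundary cases, the exponent is the best possible for a consistent estimate. If $\mathcal Z$ is not $\sigma$-compact, then some real parameter of this kind admits no such bound. For the $L_1$ error in regression with a bounded response, the best distribution free exponent among all estimates, consistent or not, is found in closed form.

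## INTRODUCTION

Let $Z_1,\dots,Z_n$ be independent observations with common distribution $P$ on a Polish space $\mathcal Z$. The set $\mathcal M$ of all distributions on $\mathcal Z$ carries the weak topology. Put $V(P,Q)=\sup_B|P(B)-Q(B)|$, and let $I(Q,P)=\int\log(dQ/dP)\,dQ$, which is infinite unless $Q\ll P$.

A *decision problem* consists of a separable metric space $\mathcal A$ of actions and an error $\ell(P,a)\in[0,\infty)$, continuous in $a$. We assume throughout that there are a constant $M$ and a continuous function $\varphi$ such that

$$\Big|\ell(P,a)-\int\varphi(a,b,z)P(dz)\Big|\le \ell(P,b),\qquad |\varphi(a,b,z)-\varphi(a,b,z')|\le M \tag{1}$$

for all $P,a,b,z,z'$. This covers the following cases.

- *A parameter* $\theta:\mathcal M\to\mathcal A$, with $\ell=d(\theta(P),a)$ and $\varphi=d(a,b)$.
- *Regression*, where $Z=(X,Y)\in\mathbb R^d\times[-K,K]$, $\mu$ is the law of $X$, and $m(x)=\mathbb E(Y|X=x)$. The actions are the continuous functions bounded by $K$, under locally uniform convergence, $\ell=\int|a-m|\,d\mu$ and $\varphi=|a(x)-b(x)|$.
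- *The excess risk* for a bounded continuous loss $u(a,z)$, with $\varphi=u(a,z)-u(b,z)$.

An *estimate* is a sequence of Borel maps $a_n:\mathcal Z^n\to\mathcal A$. It is called *continuous* if these maps are continuous, and *(strongly) universally consistent* if $\ell(P,a_n)\to0$ in probability (a.s.) for every $P$. It has the *distribution free exponent $r$ at level $\varepsilon$* if for every $P$ there is an $n_0$ with

$$\mathbb P(\ell(P,a_n)>\varepsilon)\le e^{-rn},\qquad n\ge n_0. \tag{2}$$

It has a *distribution free exponential bound* if it has such an exponent $r>0$ at every level $\varepsilon>0$.

Devroye and Györfi (1985) proved (2), with $r=(\varepsilon/K)^2/400$, for the $L_1$ error of the partitioning regression estimate. Similar bounds hold for kernel density estimates (Devroye, 1983), kernel regression (Devroye and Krzyżak, 1989) and nearest neighbor regression (Devroye et al., 1994). Each proof uses the form of the estimate at hand. In this note we ask whether the mere possibility of consistent estimation already forces such a bound.

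For a weakly continuous parameter one can plug in the empirical measure and apply Sanov's theorem (see Groeneboom, Oosterhoff and Ruymgaart, 1979). For the regression function or the Bayes error, however, the plug-in estimate is not even consistent. Taking a median over blocks of length $k_n$ gives only $\exp(-cn/k_n)$, and $k_n$ must grow. Moduli of continuity yield finite sample bounds for linear functionals on convex classes (Donoho and Liu, 1991), and two-point arguments yield lower bounds in general (Ma, Verchand and Samworth, 2024). Exact exponents are known for particular estimates (Beirlant et al., 2001; Mokkadem, Pelletier and Thiam, 2007).

Several ingredients below are borrowed. The lower bound in Theorem 1(b) is the argument of Bahadur (1960). The divergence on a partition was used for testing by Tusnády (1977) and Barron (1989). The link between consistency and countable unions of closed sets is due to Dembo and Peres (1994) and Kulkarni and Zeitouni (1995). Imitating noise by a randomly chosen function is a classical device (Devroye, 1982).

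## MAIN RESULTS

For $r\ge0$ define

$$\omega(r)=\inf_{\eta>0}\ \sup\{\ell(P,a):\ P,Q\in\mathcal M,\ a\in\mathcal A,\ \ell(Q,a)\le\eta,\ I(Q,P)\le r+\eta\}.$$

This function is nondecreasing and right continuous. For a parameter,

$$\omega(r)=\inf_{\eta>0}\ \sup\{d(\theta(P),\theta(Q)):\ I(Q,P)\le r+\eta\}.$$

In that case $\omega(0)=0$ means exactly that $\theta$ is uniformly continuous in total variation. One direction is Pinsker's inequality. For the other, compare both $P$ and $Q$ with their normalized minimum.

If $\mathcal Z$ is the union of compact sets $K_1\subset K_2\subset\cdots$, we consider finite Borel partitions $\mathcal P_n$ such that

$$\lim_{n\to\infty}|\mathcal P_n|/n=0,\qquad \lim_{n\to\infty}\ \max_{A\in\mathcal P_n,\ A\cap K_i\ne\emptyset}\operatorname{diam}A=0\quad\text{for each } i. \tag{3}$$

Such partitions always exist. In $\mathbb R^d$ they arise from cubes of side $h_n$, with $h_n\to0$ and $nh_n^d\to\infty$, by merging the remote cells.

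**Theorem 1** Let $\mathcal Z$ be $\sigma$-compact and let $\mathcal P_n$ satisfy (3). Assume that $\omega(0)=0$ and that a continuous, universally consistent estimate exists.

(a) There is a strongly universally consistent estimate, depending only on the cell counts of $\mathcal P_n$, which satisfies (2) for all $r>0$ and all $\varepsilon>\omega(r)$.

(b) For a parameter, no universally consistent estimate satisfies (2) if $\varepsilon<\omega(r')$ for some $r'<r$. This part needs none of the assumptions above.

(c) For a real parameter put

$$C(\varepsilon)=\inf\{\max(I(Q,P),I(Q,P')):\ P,P',Q\in\mathcal M,\ |\theta(P)-\theta(P')|>2\varepsilon\}.$$

If $r<C(\varepsilon')$ for some $\varepsilon'<\varepsilon$, then some estimate, not necessarily consistent, satisfies (2). If $r>C(\varepsilon)$, then none does.

**Theorem 2** Let the Polish space $\mathcal Z$ not be $\sigma$-compact. There is a parameter $\theta:\mathcal M\to[0,1]$ with the following properties.

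(i) $|\theta(P)-\theta(Q)|\le V(P,Q)$ for all $P,Q$.

(ii) $\theta$ has a continuous, strongly universally consistent estimate.

(iii) For every estimate $\theta_n$ and every $r>0$ there is a $P$ such that $\mathbb P(|\theta_n-\theta(P)|>1/40)>e^{-rn}$ for infinitely many $n$.

Such a parameter also exists for $\mathcal Z=\mathbb R$, if the estimate in (ii) is required to be a function of the counts in dyadic intervals instead of being continuous.

**Corollary** A Polish space is $\sigma$-compact if and only if every real parameter which is uniformly continuous in total variation, and has a continuous universally consistent estimate, also has an estimate with a distribution free exponential bound. For a separable Banach space this holds if and only if the dimension is finite.

**Remark 1** Consider a parameter on a $\sigma$-compact space which has a continuous universally consistent estimate. By Theorem 1, the supremum of the constants $c$ for which some estimate obeys the bound $\exp(-c\varepsilon^2n)$ at all levels is

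$$\inf_{\theta(P)\neq\theta(Q)}\ \frac{I(Q,P)}{d^2(\theta(P),\theta(Q))}.$$

Under (i) every $c<2$ is attained, just as for the probability of a single event. Lemma 4 supplies the continuous estimate for every bounded real parameter of the first Baire class, and in particular for semicontinuous ones such as the Bayes error. Theorem 1 is an existence result and says nothing about computation.

**Remark 2** Bahadur's bound on the exponent at an individual $P$ is $\inf\{I(Q,P):d(\theta(Q),\theta(P))>\varepsilon\}$. Theorem 1 concerns its infimum over $P$, and it cannot be localized. On the Cantor set there is a parameter satisfying (i) and (ii) for which every consistent estimate has exponent at most $\log2$, at level $1/12$, at some $P$ where Bahadur's bound is infinite. For the attainability of this bound in parametric families see Kester and Kallenberg (1986).

In the regression problem the best exponent can be computed explicitly. Here estimates may be arbitrary jointly measurable functions of $x$ and the data. Let $m_n$ be the partitioning estimate, that is, the mean of the responses in the cell of $x$, or the overall mean if this cell is empty. As in Devroye and Györfi (1985), assume that for each ball $S$ the number of cells meeting $S$ is $o(n)$ and that their largest diameter tends to zero. Put

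$$e(t)=\begin{cases}-\tfrac12\log(1-t^2), & 0<t\le 3/5,\\[4pt] \log\dfrac4{5-3t}, & 3/5\le t<1.\end{cases}$$

**Theorem 3** Let $|Y|\le K$ and $0<\varepsilon<K$. There is a continuous odd function $\psi$, depending only on $\varepsilon/K$, such that for every distribution

$$\limsup_{n\to\infty}\frac1n\log\mathbb P\Big(\int|K\psi(m_n/K)-m|\,d\mu>\varepsilon\Big)\le-e(\varepsilon/K).$$

No estimate has a distribution free exponent larger than $e(\varepsilon/K)$ at level $\varepsilon$.

**Remark 3** Since $e(t)\sim t^2/2$ as $t\to0$, no estimate obeys the bound $\exp(-c(\varepsilon/K)^2n)$ at all levels with $c>1/2$. As $\varepsilon\uparrow K$ the exponent tends to $\log 2$, although the error of the zero estimate never exceeds $K$. The estimate in Theorem 3 is tuned to $\varepsilon$ and is not consistent.

## PROOFS

Let $\hat P_n$ be the empirical measure. For a partition with $k$ cells put

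$$I_n(P)=\sum_A\hat P_n(A)\log\frac{\hat P_n(A)}{P(A)}.$$

The first lemma is standard.

**Lemma 1** (a) $\mathbb E\,e^{nI_n(P)}\le\binom{n+k-1}{n}$, which is $e^{o(n)}$ if $k=o(n)$.

(b) If $I(Q,P)<r$ and $\limsup Q^n(B_n)>0$, then $P^n(B_n)>e^{-rn}$ infinitely often.

**Proof** Each vector of counts has probability at most $e^{-nI_n(P)}$, and the binomial coefficient is the number of these vectors. For (b) take $I(Q,P)<r'<r$. Then

$$P^n(B_n)\ge e^{-r'n}\,Q^n\big(B_n\cap\{dQ^n/dP^n\le e^{r'n}\}\big)=e^{-r'n}\big(Q^n(B_n)-o(1)\big)$$

by the law of large numbers. ∎

**Lemma 2** Suppose that a continuous universally consistent estimate exists, and let $0<\gamma<1$. Then $\mathcal M$ is a countable union of closed sets $F$, each having an action $b$ with $\ell(\cdot,b)\le\gamma$ on $F$.

**Proof** Let $a_j$ be the estimate. For a fixed $b$ put

$$H_j(P)=\int\min\Big(1,\Big|\int\varphi(b,a_j(z_1,\dots,z_j),z)\,P(dz)\Big|\Big)P^j(dz_1\cdots dz_j).$$

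The function $\varphi(b,a,z)-\varphi(b,a,z_0)$ is bounded and continuous in $(a,z)$, and product measures depend continuously on their factors. So the inner integral is jointly continuous in $(P,z_1,\dots,z_j)$, and $H_j$ is continuous.

By (1) and consistency, $H_j(P)\to\min(1,\ell(P,b))$. Therefore the closed sets $\bigcap_{j\ge k}\{H_j\le\gamma\}$, $k\ge1$, cover $\{\ell(\cdot,b)<\gamma\}$ and lie in $\{\ell(\cdot,b)\le\gamma\}$. Now let $b$ run through a countable dense subset of $\mathcal A$. ∎

**Lemma 3** Under the assumptions of Theorem 1, let $\mathcal R$ be a countable set of pairs $(r,\varepsilon)$. Suppose that for each $Q$ and each finite subset of $\mathcal R$ there is an action $a$ such that, for all pairs in the subset and all $P$,

$$I(Q,P)\le r\quad\text{implies}\quad\ell(P,a)\le\varepsilon. \tag{4}$$

Then there is an estimate depending only on the cell counts such that

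$$\mathbb P(\ell(P,a_n)>\varepsilon')\le e^{-rn+o(n)}$$

for all $P$, all $(r,\varepsilon)\in\mathcal R$ and all $\varepsilon'>\varepsilon$.

**Proof** Put

$$\tau(\gamma)=\sup\{\ell(P,b):\ \ell(R,b)\le\gamma,\ P\ge(1-\gamma)R\},$$

the supremum being over $P,R\in\mathcal M$ and $b\in\mathcal A$. Here $I(R,P)\le-\log(1-\gamma)$, so $\omega(0)=0$ gives $\tau(\gamma)\to0$ as $\gamma\to0$.

For each rational $\gamma\in(0,1)$ with $\tau(\gamma)<\infty$, each pair $(F,b)$ given by Lemma 2, and each $i$, form the class

$$\mathcal S=\{P:\ P(K_i)\ge1-\gamma,\ P(\cdot\,|K_i)\in F\}.$$

There are countably many classes, and those with a given $\gamma$ cover $\mathcal M$. To each class and each $(r,\varepsilon)\in\mathcal R$ attach the following requirement on an action $a$:

$$\ell(P,a)\le\varepsilon+2\tau(\gamma)+(2M+1)\gamma\quad\text{for all }P\in\mathcal S\text{ with }I_n(P)\le r. \tag{5}$$

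Here $I_n$ is computed on $\mathcal P_n$. Arrange the requirements in a fixed sequence. Let $a_n$ be an action meeting as long an initial segment of the first $n$ requirements as possible. The choice depends only on the cell counts, so $a_n$ is measurable.

We claim that for each $t$ the first $t$ requirements can be met simultaneously, for all large $n$ and all samples. Suppose that this fails along a sequence of samples with $n\to\infty$. We pass to subsequences without changing notation.

Let $K^*$ be the largest $K_i$ occurring in these $t$ requirements. Let $T_n:\mathcal Z\to K^*$ send each cell $A$ meeting $K^*$ to one point of $A\cap K^*$, and all other cells to a fixed point of $K^*$. By compactness, the image measures $T_n\hat P_n$ converge to some $Q$. Take an action $a$ satisfying (4) for this $Q$ and for the pairs occurring in the $t$ requirements.

Along a subsequence, $a$ violates one and the same requirement (5). Let $P_n\in\mathcal S$ witness the violation, and put $R_n=P_n(\cdot\,|K_i)$. We may assume that $R_n\to R$ and $T_nP_n\to P'$. Since $F$ is closed, $R\in F$. By (3), $T_n$ tends to the identity uniformly on $K^*$, so $T_nR_n\to R$. Hence $P'\ge(1-\gamma)R$, and

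$$\ell(P_n,b)\le\tau(\gamma),\qquad \ell(P',b)\le\tau(\gamma).$$

Moreover, $I(T_n\hat P_n,T_nP_n)\le I_n(P_n)\le r$. The divergence is jointly lower semicontinuous, so $I(Q,P')\le r$, and (4) gives $\ell(P',a)\le\varepsilon$. Writing $\varphi$ for $\varphi(a,b,\cdot)$ and using (1), we obtain

$$\begin{aligned}
\limsup_n\ell(P_n,a)&\le\limsup_n\int\varphi\,dP_n+\tau(\gamma)\le\int\varphi\,dR+M\gamma+\tau(\gamma)\\
&\le\int\varphi\,dP'+2M\gamma+\tau(\gamma)\le\varepsilon+2M\gamma+2\tau(\gamma).
\end{aligned}$$

This contradicts the violation of (5), and the claim follows.

Given $P$, $(r,\varepsilon)$ and $\varepsilon'$, choose $\gamma$ so that the right side of (5) is below $\varepsilon'$, and choose a class with this $\gamma$ which contains $P$. For large $n$ the action $a_n$ meets the corresponding requirement. Thus $\ell(P,a_n)>\varepsilon'$ implies $I_n(P)>r$, and Lemma 1(a) applies. ∎

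**Proof of Theorem 1** (a) Let $\mathcal R$ consist of the positive rational pairs with $\varepsilon>\omega(r)$. For finitely many such pairs, (4) holds whenever $\ell(Q,a)$ is small enough, and such an $a$ exists by Lemma 2.

For real $r$ and $\varepsilon>\omega(r)$, right continuity gives a pair $(r',\varepsilon')\in\mathcal R$ with $r'>r$ and $\varepsilon'<\varepsilon$. So Lemma 3 yields (2). Since $\omega(r)\to0$ as $r\to0$, strong consistency follows from the Borel-Cantelli lemma.

(b) There are $P,Q$ with $I(Q,P)<r$ and $d(\theta(P),\theta(Q))>\varepsilon$. Consistency at $Q$ gives $Q^n(d(a_n,\theta(P))>\varepsilon)\to1$. Apply Lemma 1(b).

(c) Let $r<r'<C(\varepsilon')$. For each $Q$ the set $\{\theta(P):I(Q,P)\le r'\}$ lies in an interval of length $2\varepsilon'$. The midpoint of this interval satisfies (4) for $\mathcal R=\{(r',\varepsilon')\}$, and Lemma 3 yields (2).

If $r>C(\varepsilon)$, take $Q,P,P'$ as in the definition of $C$, with both divergences below $r$. Every number is farther than $\varepsilon$ from $\theta(P)$ or from $\theta(P')$. So one of the two error events has $Q^n$-probability at least $1/2$ infinitely often, and Lemma 1(b) applies. ∎

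**Lemma 4** If $\theta$ is a bounded real parameter and all the sets $\{\theta<t\}$ and $\{\theta>t\}$ are $F_\sigma$, then $\theta$ has a continuous, strongly universally consistent estimate.

**Proof** Metrize $\mathcal M$ by $\Delta(P,Q)=\sum_i2^{-i}|\int u_i\,dP-\int u_i\,dQ|$, where the continuous functions $u_i:\mathcal Z\to[0,1]$ determine weak convergence. For rational $t$, write $\{\theta<t\}$ and $\{\theta>t\}$ as countable unions of closed sets, and list all the nonempty pieces $F$. To a piece of $\{\theta<t\}$, respectively $\{\theta>t\}$, attach the truncation

$$x\mapsto\min(x,\,t+k\Delta(P,F)),\qquad\text{respectively}\qquad x\mapsto\max(x,\,t-k\Delta(P,F)).$$

Let $\theta^{(k)}(P)$ be the result of applying to $0$ the truncations numbered $k,k-1,\dots,1$, in this order. The function $\theta^{(k)}$ is $k$-Lipschitz for $\Delta$.

Fix $P$ and $\varepsilon$. There are an upper and a lower truncation whose pieces contain $P$ and whose levels are within $\varepsilon$ of $\theta(P)$. For large $k$, each of the finitely many truncations applied after either of them leaves the point $\theta(P)$ fixed. Hence $|\theta^{(k)}(P)-\theta(P)|\le\varepsilon$ for large $k$.

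Finally, $\mathbb E\Delta(\hat P_n,P)\le n^{-1/2}$, and the bounded difference inequality gives $n^{1/4}\Delta(\hat P_n,P)\to0$ a.s. So $\theta^{(k_n)}(\hat P_n)$ has the required properties whenever $k_n\to\infty$ and $k_n\le n^{1/4}$. ∎

We turn to the counterexample. It consists of infinitely many discrimination problems, each of which occasionally comes with a proposed solution.

Let $\Omega=\{0,1\}^{\mathbb N}$, let $\lambda$ be the fair coin measure on $\Omega$, and let $\mathcal G$ be the countable discrete set of functions $\Omega\to\{0,1\}$ depending on finitely many coordinates. Put

$$\mathcal Z_0=\{1,2,\dots\}\times\Omega\times\Omega\times\mathcal G^{\mathbb N},$$

with points $z=(q,x,y,g)$. This space is homeomorphic to $\mathbb N^{\mathbb N}$. Let

$$S_{q,j}=\{x:\ x_{(j-1)q+1}=\dots=x_{jq}=0\},$$

and define the closed set

$$E=\{(z,z'):\ y_j=g'_j(x)\text{ for every }j\text{ with }x'\in S_{q',j}\}.$$

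For a distribution $P$ on $\mathcal Z_0$ with $x$-marginal $P_x$ put

$$L_j(P)=\inf_{f\in\mathcal G}P(y_j\ne f(x)),\qquad\alpha(P)=1-P^2(E),\qquad\beta(P)=V(P_x,\lambda),$$

$$\theta(P)=\max\Big(0,\ \min\Big\{\sup_jL_j(P)-\frac14,\ \ \frac1{16}-\frac{\alpha(P)}2,\ \ \frac12-\beta(P)\Big\}\Big). \tag{6}$$

**Lemma 5** The parameter (6) satisfies (i), and all the sets $\{\theta<t\}$ and $\{\theta>t\}$ are $F_\sigma$.

**Proof** The functions $L_j$, $\alpha/2$ and $\beta$ are 1-Lipschitz in total variation, which gives (i). Each $L_j$ is upper semicontinuous, while $\alpha$ and $\beta$ are lower semicontinuous. Their strict level sets are therefore $F_\sigma$, and so is $\{\theta>t\}$.

For the other sets, let $w_j(P)$ be the probability that the $j$-th proposed solution is good:

$$w_j(P)=\sum_{f\in\mathcal G}P(g_j=f)\,\mathbf 1\{P(y_j\ne f(x))\le1/4\}.$$

By Scheffé's lemma the law of $g_j$ depends continuously on $P$ in $\ell_1$. So $w_j$ is upper semicontinuous. Clearly $w_j>0$ implies $L_j\le1/4$. We show that

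$$\alpha(P)<1/8\ \text{ and }\ \beta(P)<1/2\quad\text{imply}\quad\liminf_{j\to\infty}w_j(P)>0. \tag{7}$$

Let $W$ be the set of $z'$ with $P\{z:(z,z')\notin E\}\le1/4$. By Markov's inequality $P(W)>1/2$. Since $\beta<1/2$, the $x$-marginal of the restriction of $P$ to $W$ is not singular to $\lambda$. Hence, for some $q$, the $x$-marginal of the restriction to $W\cap\{q'=q\}$ has a nonzero absolutely continuous part, with density $h$ say.

If $z'\in W$, $q'=q$ and $x'\in S_{q,j}$, then $g'_j$ has error probability at most $1/4$. Thus

$$w_j(P)\ge\int_{S_{q,j}}h\,d\lambda\to2^{-q}\int h\,d\lambda>0.$$

The limit is obvious when $h$ depends on finitely many coordinates, and follows in general by approximation in $L_1$. This proves (7).

For $t\le0$ the set $\{\theta<t\}$ is empty. For $t>0$, (7) shows that it equals

$$\{\alpha>\tfrac18-2t\}\cup\{\beta>\tfrac12-t\}\cup\bigcup_{J,k}\Big(\bigcap_{j<J}\{L_j<\tfrac14+t\}\cap\bigcap_{j\ge J}\{w_j\ge1/k\}\Big),$$

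which is $F_\sigma$. ∎

Fix $q\ge1$. For $f=(f_1,f_2,\dots)\in\mathcal G^{\mathbb N}$ let $P_f$ be the law of $(q,x,y,g)$, where $x$ has law $\lambda$ and, for every $i$,

$$y_i=f_i(x),\qquad g_i=\begin{cases}f_i,&x\in S_{q,i},\\0,&\text{otherwise.}\end{cases}$$

Define $Q_{f,j}$ in the same way, except that $x$ is conditioned to lie outside $S_{q,j}$ and $y_j$ is an independent fair coin. Note that $Q_{f,j}$ does not depend on $f_j$.

**Lemma 6** Let $B_n$ be Borel sets such that $Q_{f,j}^n(B_n)\to1$ for all $f$ and $j$. Then there is an $f$ for which

$$P_f^n(B_n)\ge\tfrac14(1-2^{-q})^n \tag{8}$$

holds for infinitely many $n$.

**Proof** Let $U_N$ be the set of $f$ for which (8) holds for some $n\ge N$. By the Baire category theorem it suffices to prove that each $U_N$ is comeager. Since $U_N$ is Borel, it has the Baire property, and we need only show that it is nonmeager in every cylinder.

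Fix $f_1,\dots,f_{j-1}$ and write $f'=(f_i)_{i>j}$. The sets

$$D_n=\{f':\ Q_{f,j}^n(B_n)>1/2\},\qquad n\ge N,$$

cover the space of all $f'$, so one of them is nonmeager. Fix this $n$, and choose $s$ with $n^22^{-s}\le1/4$.

Draw $f_j$ uniformly from the functions of the first $s$ coordinates, and then draw $n$ observations from $P_f(\cdot\,|x\notin S_{q,j})$. They depend on $f_j$ only through the labels $y_j$. With probability at least $3/4$ the $n$ values of $x$ have distinct initial segments of length $s$. Given such values, the labels are independent fair coins. So the law of the sample is within $1/4$ of $Q_{f,j}^n$ in total variation.

Consequently, for each $f'\in D_n$, one of the finitely many choices of $f_j$ gives $B_n$ conditional probability above $1/4$, and then (8) holds. A single choice of $f_j$ works for a nonmeager set of $f'$. As $\mathcal G$ is discrete, $U_N$ is nonmeager in the cylinder. ∎

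**Proof of Theorem 2** First let $\mathcal Z=\mathcal Z_0$. Lemmas 4 and 5 give (i) and (ii). Given $r$, take $q\ge2$ with $1-2^{-q}>e^{-r}$. Under $P_f$ all the $L_j$ vanish, so $\theta(P_f)=0$. Under $Q_{f,j}$ we have $L_j=1/2$, $\alpha=0$ and $\beta=2^{-q}$, so $\theta(Q_{f,j})=1/16$.

If $Q_{f,j}^n(|\theta_n-1/16|>1/40)$ fails to tend to zero for some $f,j$, then (iii) holds at $Q_{f,j}$. Otherwise Lemma 6 applies to $B_n=\{\theta_n>1/40\}$, and (iii) holds at some $P_f$.

By Hurewicz's theorem (Kechris, 1995, Theorem 7.10), a Polish space which is not $\sigma$-compact contains a closed copy of $\mathbb N^{\mathbb N}$. So in general we may regard $\mathcal Z_0$ as a closed subset of $\mathcal Z$. We extend $\theta$ in the manner of Dugundji (1951). Let $(\zeta_i)$ be dense in $\mathcal Z_0$. Put $\kappa_z=\delta_z$ for $z\in\mathcal Z_0$. For other $z$ let $\kappa_z$ give $\zeta_i$ probability proportional to

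$$2^{-i}\big(2\operatorname{dist}(z,\mathcal Z_0)-\operatorname{dist}(z,\zeta_i)\big)^+.$$

These weights are continuous off $\mathcal Z_0$, and $\kappa_z$ lives within distance $2\operatorname{dist}(z,\mathcal Z_0)$ of $z$. So $z\mapsto\kappa_z$ is weakly continuous. The map $P\mapsto\int\kappa_z\,P(dz)$ is therefore continuous. It does not increase total variation distances, and it fixes the distributions on $\mathcal Z_0$. Its composition with (6) retains the conclusions of Lemma 5, hence (i) and (ii), and it retains (iii).

For $\mathcal Z=\mathbb R$, take the binary expansion of the fractional part which has infinitely many zeros, and record the numbers of ones preceding the successive zeros. This maps $[0,1)$ bijectively onto $\mathbb N^{\mathbb N}$, and cylinders correspond to dyadic intervals. Transporting (6) preserves (i) and (iii). In Lemma 4 let the $u_i$ be the indicators of the cylinders. Rounding the observations down to multiples of $2^{-s_n}$, where $s_n\to\infty$, moves $\hat P_n$ by at most a nonrandom $\delta_n\to0$ in the metric $\Delta$. It remains to choose $k_n$ so that also $k_n\delta_n\to0$. ∎

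The Corollary is immediate from Theorems 1(a) and 2.

**Proof of Remark 2** Keep only the coordinates $(x,y)\in\Omega^2$, take $q=1$, and put

$$v_j=\min\{L_j,\ P(x_j=1)-\tfrac56\},\qquad \theta'=\max\big(0,\ \min\{\sup_jv_j,\ \tfrac23-\beta\}\big).$$

Then $\theta'$ satisfies (i), and $\{\theta'>t\}$ is $F_\sigma$. The limit used for (7) gives $\limsup_jP(x_j=1)\le(1+\beta)/2$. So, for $t>0$,

$$\{\theta'<t\}=\{\beta>\tfrac23-t\}\cup\bigcup_J\Big(\bigcap_{j<J}\{v_j<t\}\cap\bigcap_{j\ge J}\{P(x_j=1)\le\tfrac56\}\Big),$$

and Lemma 4 gives (ii). We have $\theta'(Q_{f,j})=1/6$, while $\theta'(Q)=0$ for every $Q\ll P_f$. Apply Lemma 6 to $B_n=\{\theta_n>1/12\}$. ∎

For $u,v\in[-1,1]$ let $D(u,v)$ be the divergence $I$ between the laws on $\{-1,1\}$ with means $u$ and $v$.

**Lemma 7** Let $\eta\ge5/3$ and $\Lambda=\sqrt{\eta^2-1}$. There is a continuous odd function $\psi:[-1,1]\to(-1,1)$ such that

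$$|\psi(u)-v|+\Lambda e^{-D(u,v)}\le\eta\qquad\text{for all }u,v\in[-1,1]. \tag{9}$$

**Proof** By symmetry let $u\ge0$, and put $p=(1+u)/2$. Define $\psi=\psi(u)$ as the unique root in $[0,\Lambda-\eta+1]$ of

$$(\eta-1+\psi)^p(\eta+1+\psi)^{1-p}=\Lambda. \tag{10}$$

It is continuous in $u$, and $\psi(0)=0$. Also $\psi<1$, and $\eta\ge5/3$ gives $\psi\le\eta-1$. We shall prove that

$$(\eta+1-\psi)^p(\eta-1-\psi)^{1-p}\ge\Lambda, \tag{11}$$

where $0^0=1$. By the weighted inequality of the means,

$$\frac{1+v}2\,s+\frac{1-v}2\,s'\ge e^{-D(u,v)}s^p(s')^{1-p},\qquad s,s'\ge0.$$

So (10) and (11) give $\eta\mp(v-\psi)\ge\Lambda e^{-D(u,v)}$, which is (9).

For $p=1$, (11) reads $2\eta-\Lambda\ge\Lambda$, which is true. For $p<1$ put $\rho=(\eta+1)/\Lambda\in(1,2]$ and $\gamma=\psi/\Lambda$. Then $(\eta-1)/\Lambda=1/\rho$ and $\gamma<1-1/\rho\le1/\rho$. Eliminating $p$ by (10) turns (11) into

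$$\log(\rho+\gamma)\log(\rho-\gamma)-\log(\rho^{-1}+\gamma)\log(\rho^{-1}-\gamma)\ge0. \tag{12}$$

Differentiation verifies that, for $|x|<1$,

$$\log(1+x)\log(1-x)=-\sum_{k\ge1}\frac{h_k}kx^{2k},\qquad h_k=1-\frac12+\frac13-\dots+\frac1{2k-1}.$$

With $c=\log\rho$, the left side of (12) is therefore

$$\sum_{k\ge1}\frac{\gamma^{2k}}k\Big[(h_k-c)\rho^{2k}-(h_k+c)\rho^{-2k}\Big]=\sum_{k\ge1}\frac{2\gamma^{2k}}k\cosh(2kc)\,\big[h_k\tanh(2kc)-c\big].$$

Each last bracket is concave in $c\ge0$ and vanishes at $c=0$. At $c=\log2$ it equals

$$h_k-\log2-\frac{2h_k}{16^k+1}\ \ge\ \frac1{2k(2k+1)}-\frac2{16^k+1}\ >\ 0.$$

So every term is nonnegative for $0\le c\le\log2$, and (12) follows. ∎

**Proof of Theorem 3** We may take $K=1$. Put $\eta=\max(1/\varepsilon,5/3)$, so that

$$e(\varepsilon)=\log\frac\Lambda{\eta-\varepsilon},$$

and take $\psi$ from Lemma 7.

Fix a ball $S$. For the analysis, merge the cells which miss $S$ into one, leaving $k=o(n)$ cells. Ignore cells of measure zero. For a cell $A$ let $\mu_n(A)$ be its empirical frequency, $v_A=\mathbb E(Y|X\in A)$, and $u_A$ the mean of its responses (the overall mean if $A$ is empty). Lemma 2 of Devroye and Györfi (1985) states that $\sum_{A\cap S\ne\emptyset}\int_A|v_A-m|\,d\mu\to0$. Hence

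$$\int|\psi(m_n)-m|\,d\mu\le J_n+2\mu(S^c)+o(1),\qquad J_n=\sum_A\mu(A)|\psi(u_A)-v_A|,$$

where the $o(1)$ term is nonrandom. By (9) and Jensen's inequality,

$$J_n\le\eta-\Lambda\sum_{\mu_n(A)>0}\mu(A)e^{-D(u_A,v_A)}\le\eta-\Lambda e^{-G_n},$$

where

$$G_n=\sum_{\mu_n(A)>0}\mu_n(A)\Big(\log\frac{\mu_n(A)}{\mu(A)}+D(u_A,v_A)\Big).$$

If $Y=\pm1$, then $G_n$ is the statistic $I_n$ for the $2k$ cells $A\times\{\pm1\}$. In general $e^{nG_n}$ is convex in the responses, so replacing each $Y_i$ by an independent random sign with mean $Y_i$ cannot decrease its expectation (compare Maurer, 2004). By Lemma 1(a), $\mathbb E\,e^{nG_n}\le e^{o(n)}$. Thus, for $t<\eta$,

$$\mathbb P(J_n>t)\le\Big(\frac{\eta-t}\Lambda\Big)^ne^{o(n)}.$$

Letting $S$ grow and $t\uparrow\varepsilon$ proves the upper bound.

For the converse let $r>e(\varepsilon)$, and choose $t\in(\varepsilon,1)$ with $e(t)<r$. It suffices to find a distribution $Q$ and finitely many distributions $P$ with $I(Q,P)=e(t)$, such that every function has error above $\varepsilon$ under at least one of these $P$. Indeed, one of the error events then has $Q^n$-probability bounded away from zero infinitely often, and Lemma 1(b) applies.

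If $t\le3/5$, let $X$ be constant and $Y=\pm1$. Give $Y$ mean $0$ under $Q$, and means $t$ and $-t$ under the two $P$.

If $t>3/5$, choose $a,b>0$ with

$$\tfrac54a+2b=1,\qquad\tfrac34a+2b=t.$$

Then $a+b=(5-3t)/4$. Let $X$ take $N+1$ values, labelled $0,\dots,N$. For $1\le i\le N$ and $\sigma=\pm1$, let $P_{i,\sigma}$ put mass $a$ at $(0,\sigma)$, mass $a/4$ at $(0,-\sigma)$, mass $b/N$ at each $(j,1)$ with $j\ge1$, and mass $b$ at $(i,-1)$. Let $Q$ be proportional to the measure with mass $a/2$ at each of $(0,\pm1)$ and mass $b/N$ at each $(j,1)$ with $j\ge 1$. Then

$$I(Q,P_{i,\sigma})=-\log(a+b)=e(t).$$

The error under $P_{i,\sigma}$ of a function with values $c_0,\dots,c_N$ is

$$\Big|\frac{5a}4c_0-\frac{3a}4\sigma\Big|+\frac bN\sum_{j\ne0,i}|c_j-1|+\Big|b(c_i+1)+\frac bN(c_i-1)\Big|.$$

For $N\ge2$, its average over $i$ and $\sigma$ is at least

$$\frac{3a}4+\frac bN\sum_{j=1}^N\Big(\Big(1-\frac2N\Big)|c_j-1|+|c_j+1|\Big)\ \ge\ t-\frac{4b}N.$$

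This exceeds $\varepsilon$ when $N$ is large. ∎
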